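# Support recovery with sampled Stochastic Gates: sharp Monte Carlo thresholds for linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Projected-STG algorithm of Jana, Li, Yamada and Lindenbaum selects variables with stochastic gates whose moments are estimated from $M$ Monte Carlo samples. We determine how large $M$ must be, and find that smaller learning rates require more samples. For a design of full column rank and learning rates $\gamma n^{-\alpha}$, the algorithm almost surely discards every variable if $\alpha>2M/(2M+1)$, and this exponent is exact. For a constant rate $\gamma\to0$, there is a transition at an explicit multiple of $\log(1/\gamma)$. Below it the output is zero. Above it the iterates follow a gradient flow modified by a barrier at which gates are deleted. We show that this flow recovers the support for Gaussian designs, even when the dimension far exceeds the sample size.

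**Keywords:** Support recovery, stochastic gates, Monte Carlo, variable projection, heavy tails, stochastic approximation

## 1 Introduction

How many times must a stochastic gate be sampled before an algorithm can use it to find the support of a regression vector? Stochastic gates (STG) [13], like Hard-Concrete gates [7], multiply each coefficient by a random number in $[0,1]$ and learn its distribution by gradient descent. For linear models, Jana, Li, Yamada and Lindenbaum [4] expressed the optimal coefficients through the first two moments of the gates. Their Projected-STG algorithm estimates these moments from $M$ samples in every epoch. Their guarantees concern a global minimizer of the exact risk. The effect of $M$ is examined only by simulation, where values from 8 upwards perform alike.

Projected-STG is a stochastic form of variable projection [3]. Newman et al. [8] show that such methods have unbiased gradients when the inner problem is solved exactly, and warn of bias otherwise. Galashov et al. [2] observe instability when it is solved on small batches, and add a proximal term. Standard stochastic approximation theory [5] suggests that small learning rates average out the sampling noise. This remains true for centered noise of infinite variance [12], where faster decay of the learning rate restores almost sure convergence [9]. A different failure of the gradient-flow approximation, caused by rare disagreements between neurons, is studied in [14].

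None of these results covers Projected-STG, because its update has no finite mean. A gate is occasionally zero in all samples but one, and tiny in that one. The projection then produces a huge coefficient, and the next gradient step closes the gate. We prove three consequences.

- With learning rates $\gamma n^{-\alpha}$, the critical exponent is $2M/(2M+1)$. In particular, the classical schedule $\gamma/n$ fails almost surely for every $M$, however strong the signal.
- With a small constant rate $\gamma$, a gate is deleted once its probability of being zero reaches $\gamma^{1/(2M)}$. For the gates used in [4], all variables are lost at the start if $M$ is below approximately $0.2716\log(1/\gamma)$.
- Above this threshold, the deletions remove exactly the irrelevant variables of a sparse Gaussian model.

Section 1.1 fixes the notation. Section 2 states the algorithm and bounds the tails of its update. Section 3 proves the three results, and Section 4 relates them to the simulation settings of [4].

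### 1.1 Problem setting

Let $y=X\beta^*+\epsilon$ with $X\in\mathbb R^{N\times D}$. We standardize the columns and divide the data by $\sqrt N$. The columns $x_d$ are then unit vectors, and $\epsilon\sim\mathcal N(0,\sigma^2I/N)$ with $\sigma>0$. The support $S$ of $\beta^*$ has size $K\ge1$.

Fix $\tau,\lambda>0$. The gates are $z_d=\max(0,\min(1,\mu_d+\xi_d))$ with independent $\xi_d\sim\mathcal N(0,\tau^2)$. Let $\varphi$ be the density of $\xi_d$, and put $\pi(u)=\Phi(-u/\tau)$. Then $z_d$ has mass $\pi(\mu_d)$ at 0, mass $\pi(1-\mu_d)$ at 1, and density $\varphi(u-\mu_d)$ on $(0,1)$. The STG objective is
$$\mathsf{Risk}(\theta,\mu)=\mathbb E\|y-X(\theta\odot z)\|^2+\lambda\sum_d\Phi(\mu_d/\tau).$$

Put $w(\mu_d)=(\mathbb Ez_d)^2/\mathrm{Var}(z_d)$ and $\beta_d=\theta_d\mathbb Ez_d$. As for dropout [6, 11], the first term equals $\|y-X\beta\|^2+\sum_d\beta_d^2/w(\mu_d)$. If only the variables in a set $\mathcal A$ are used, its minimum over $\theta$ is $y^{\mathsf T}r$, attained at $\beta_d=w(\mu_d)b_d$, where
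$$r=\Big(I+\sum_{j\in\mathcal A}w(\mu_j)x_jx_j^{\mathsf T}\Big)^{-1}y,\qquad b_d=x_d^{\mathsf T}r.$$
The negative gradient of the minimized risk is therefore
$$F_d^{\mathcal A}(\mu)=w'(\mu_d)b_d^2-\lambda\varphi(\mu_d).\tag{1}$$
We also have
$$\sum_{d\in\mathcal A}w(\mu_d)b_d^2\le y^{\mathsf T}r\le\|y\|^2.\tag{2}$$

Until Section 3.3 the data are fixed, and constants $c,C>0$ may depend on them. Constants depend on $M$ only when $M$ is declared fixed. Let $P_O$ project onto the columns indexed by $O$. We assume the almost sure property
$$x_d^{\mathsf T}(I-P_O)y\ne0\quad\text{whenever }(I-P_O)x_d\neq0.\tag{3}$$
Expectations over one epoch are conditional on the current state. We write $u\wedge v=\min(u,v)$. Sums of terms $e_n\ge0$ are controlled by $\mathbb P(\sum e_n\ge u)\le u^{-1}\sum\mathbb E[1\wedge e_n]$, valid for $0<u\le1$.

## 2 The Projected-STG algorithm with sampled moments

> **Algorithm 1** (Projected-STG [4], with learning rates $\gamma_n$). Start at $\mu(1)=(\frac12,\dots,\frac12)$. In epoch $n$:
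>
> 1. Draw gate vectors $z^1,\dots,z^M$. Form $\hat Q=\frac1M\sum_i z^iz^{i\mathsf T}$ and $\hat q=\frac1M\sum_i z^i$.
> 2. Set $\theta=(X^{\mathsf T}X\odot\hat Q)^+\big((X^{\mathsf T}y)\odot\hat q\big)$.
> 3. Draw fresh gate vectors $\tilde z^1,\dots,\tilde z^L$. With $\theta$ held fixed, let $g$ be the negative $\mu$-gradient of $\frac1L\sum_k\|y-X(\theta\odot\tilde z^k)\|^2+\lambda\sum_d\Phi(\mu_d/\tau)$.
> 4. Set $\mu(n+1)=\mu(n)+\gamma_ng$.
>
> After the last epoch, output $\hat\beta=\theta\odot z(\mu)$.

The integer $L\ge1$ is fixed throughout. The matrix in step 2 can be singular even if $X$ has full column rank, and we resolve this with the pseudoinverse. Thus $\theta$ is the minimum-norm minimizer of $\sum_i\|y-X(\theta\odot z^i)\|^2$.

Differentiation gives $g_d=H_d-J_d-\lambda\varphi(\mu_d)$, where
$$J_d=\frac{2\theta_d^2}{L}\sum_k\tilde z_d^k\,\mathbf 1\{\tilde z_d^k<1\},\qquad 
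H_d=\frac{2\theta_d}L\sum_k\mathbf 1\{0<\tilde z_d^k<1\}\,x_d^{\mathsf T}\Big(y-\sum_{j\ne d}\theta_j\tilde z_j^kx_j\Big).$$
Only $H_d$ can raise a gate.

**Theorem 1 (Tails of the update).** *Let $t\ge1$ and $0<s<1$.*

*(a) If $X$ has full column rank and $M$ is fixed, then for all $\mu$,*
$$\mathbb P(g_d\le-t)\ge c\,\varphi(|\mu_d|+1)^{M+1}t^{-1/2},\qquad \mathbb E|H_d|^s\le C_s\,\varphi\big((|\mu_d|-1)_+\big).$$

*(b) For any $X$, any $M$ and any $\mu\in(-\infty,B]^D$,*
$$\mathbb P(J_d\ge t)\ge c_B\,\pi(\mu_d)^M\varphi(|\mu_d|+1)^2t^{-1/2}.$$

*Proof.* We begin with upper bounds that will also be used later. Let $Y_d=1/\max_iz_d^i$, with $Y_d=0$ if the maximum is zero. In that case $\theta_d=0$. Summing over the sample that attains the maximum gives, for $f\ge0$,
$$\mathbb E[f(Y_d);Y_d>t]\le M\,\mathbb P(z_d<1/t)^{M-1}\int_0^{1/t}f(1/u)\varphi(u-\mu_d)\,du.\tag{4}$$
Hence
$$\mathbb EY_d^s\le C_sM\ \text{ always},\qquad \mathbb EY_d^s\le C_sM\varphi(\mu_d)\ \text{ if }\mu_d\le0.\tag{5}$$

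Let $\Pi_d=Y_d\prod_{j\ne d}(1+Y_j)$, and let $\chi_d$ indicate that some $\tilde z_d^k$ lies in $(0,1)$. The variables $Y_1,\dots,Y_D,\chi_d$ are independent. Since fitted values are an orthogonal projection,
$$\sum_i\|X(\theta\odot z^i)\|^2\le M\|y\|^2.\tag{6}$$
For full column rank this implies
$$|\theta_d|\le C\sqrt M\,Y_d,\qquad |H_d|\le CM\chi_d\Pi_d.\tag{7}$$
The second bound in (a) follows from (5), (7) and $\mathbb E\chi_d\le L\varphi((|\mu_d|-1)_+)$.

For the lower bounds, consider the event
$$z_d^1=u\in(0,ct^{-1/2}),\qquad z_d^2=\dots=z_d^M=0,\qquad \tilde z_d^1\in[\tfrac12,1).$$
Its probability is at least $c\,\pi(\mu_d)^{M-1}\varphi(|\mu_d|+1)^2t^{-1/2}$, and on it $J_d\ge\theta_d^2/L$.

For (b), require also that $z_j^1=0$ for $j\neq d$. This has probability at least $\pi(B)^D$. Then $\theta_d=x_d^{\mathsf T}y/u$, and (3) gives the claim.

For (a), let $O=\{j\ne d:\mu_j>1/2\}$. Require instead that $z_j^i=\mathbf 1\{j\in O\}$ for all $i$ and all $j\ne d$. This has probability at least $\pi(1/2)^{MD}$. Then $\theta_O$ and $\psi=u\theta_d$ form the unique minimizer of
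$$\|y-X_O\theta_O-\psi x_d\|^2+(M-1)\|y-X_O\theta_O\|^2.$$
They do not depend on $u$. If $\psi$ were zero, the normal equations would contradict (3). Thus $g_d\le C|\psi|/u-\psi^2/(Lu^2)\le-t$ when $c$ is small. Finally, $\pi(\mu_d)\ge\varphi(|\mu_d|+1)$. ∎

## 3 Theoretical guarantees and limits of the sampled algorithm

### 3.1 Decreasing learning rates

Let $\tilde\beta$ be the least squares estimate on $S$, extended by zero.

**Theorem 2 (Critical exponent).** *Let $X$ have full column rank, fix $M\ge1$, and let $\gamma_n=\gamma n^{-\alpha}$ with $\gamma>0$ and $0<\alpha\le1$.*

*(a) If $\alpha>\frac{2M}{2M+1}$, then almost surely $\mu_d(n)\to-\infty$ for every $d$.*

*(b) If $\alpha\le\frac{2M}{2M+1}$ and $\min_{d\in S}\tilde\beta_d^2>K\lambda\varphi(0)$, then with positive probability $\mu_d(n)\to+\infty$ for all $d\in S$ and $\mu_d(n)\to-\infty$ for all $d\notin S$.*

**Remark 1.** The critical exponent does not depend on the data, $\tau$, $\lambda$ or $L$. The signal condition in (b) corresponds to the assumption $K\lambda_N\to0$ in [4].

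*Proof of (a).* We use Lévy's extension of the Borel–Cantelli lemma [1, Ch. VII]. It states that, almost surely, a series of adapted variables in $[0,1]$ converges if and only if the series of their one-step conditional means does.

The hypothesis allows us to choose $x$ with $1-\alpha<x<\alpha/(2M)$. Choose $s<1$ with $\alpha s+x>1$ and $\alpha s>\alpha/2+Mx$. Fix $d$ and put $h_n=\tau\sqrt{2x\log n}$. Call epoch $n$ a *crash* if $|\mu_d(n)|\le h_n$ and $\gamma_ng_d\le-\log n$. Let $p_n$ be its conditional probability, and let $v_n=\mathbb E[1\wedge\gamma_n|H_d|]$. By Theorem 1(a), for some $\delta>0$ and all large $n$,
$$v_n\le\begin{cases}n^{-\alpha s-x+o(1)}\le n^{-1-\delta},&|\mu_d(n)|>h_n,\\ n^{-\alpha s+\alpha/2+Mx+o(1)}p_n\le n^{-\delta}p_n,&|\mu_d(n)|\le h_n.\end{cases}$$

By the first line, the total rise of $\mu_d$ over epochs with $|\mu_d(n)|>h_n$ is almost surely finite. After a crash at a sufficiently late epoch $n$, the gate therefore stays below $h_n-\log n+1<-h_{2n}$ until epoch $2n$. Eventually there is at most one crash in each dyadic block, so $\sum n^{-\delta}\mathbf 1\{\text{crash at }n\}<\infty$.

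Lévy's lemma gives $\sum n^{-\delta}p_n<\infty$, hence $\sum v_n<\infty$, and then $\sum\gamma_n|H_d|<\infty$. Thus $\mu_d(n)$ converges in $[-\infty,\infty)$. A finite limit would give $p_n\ge c\sqrt{\gamma_n/\log n}$ eventually. There would then be infinitely many crashes, a contradiction. ∎

*Proof of (b).* Put $\ell_n=\tau\sqrt{2(1-\alpha)\log n}$. For fixed $u$,
$$\varphi(\ell_n+u)\asymp n^{-(1-\alpha)}e^{-u\ell_n/\tau^2},\qquad \ell_{n+1}-\ell_n=o(1/n).\tag{8}$$

We first show that at any large epoch $n_0$, with positive probability,
$$\mu_d\ge\ell_{n_0}+0.8\quad(d\in S),\qquad \mu_d\le-\ell_{n_0}+0.1\quad(d\notin S).\tag{9}$$
Let $E_d$ be the event that all $z^i$ equal $\mathbf 1_S$ and all $\tilde z^k$ agree with $\mathbf 1_S$ outside coordinate $d$. On $E_d$ we have $\theta=\tilde\beta$ and
$$H_d-J_d=U_d:=\frac{2\tilde\beta_d^2}L\sum_k(1-\tilde z_d^k)\mathbf 1\{0<\tilde z_d^k<1\}.$$
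Cycle through $d\in S$, requiring $E_d$ and $\tilde z_d^k\in(0,1/2)$ for all $k$. Then $U_d\ge\tilde\beta_d^2$, while every gate in $S$ loses at most $\gamma_n\lambda\varphi(0)$ per epoch. By the signal condition these gates grow like $n^{1-\alpha}$. In the last $D-K$ epochs, lower each remaining gate as far as needed by the event used for Theorem 1(b), with all other fresh gates equal to zero. Each of these finitely many requirements has positive conditional probability. This proves (9).

Now start from (9), and run the algorithm as long as
$$\mu_d(n)\ge\ell_n+0.6\quad(d\in S),\qquad\mu_d(n)\le-\ell_n+0.3\quad(d\notin S).\tag{10}$$
For each gate, both the probability of differing from $\mathbf 1_S$ and the density on $(0,1)$ are then at most $q_n=n^{-(1-\alpha)+o(1)}$. Bound $\Pi_d$ by the product of the independent variables $1+\mathbf 1\{z_j^i>0\}/z_j^i$, and sum over the entry that violates $E_d$. This gives $\mathbb E[\Pi_d^s;E_d^c]\le C_sq_n$. Since $\chi_d$ is independent of $(\Pi_d,E_d)$, (7) yields
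$$\mathbb E[1\wedge\gamma_n|H_d|;E_d^c]+\mathbb E[1\wedge\gamma_nJ_d;E_d^c,\,Y_d\le10]\le C_s\gamma_n^sq_n^2.$$
This is summable for $s$ near 1. For $d\in S$, we use $J_d\le C\chi_dY_d^2$, (4) and (8) to get
$$\mathbb E[1\wedge\gamma_nJ_d;Y_d>10]\le C\sqrt{\gamma_n}\,\varphi(\ell_n+0.5)^M\varphi(\ell_n-0.4)\le Cn^{-\alpha/2-(M+1)(1-\alpha)}e^{-0.1\ell_n/\tau^2}.$$
The hypothesis on $\alpha$ says exactly that $\alpha/2+(M+1)(1-\alpha)\ge1$, so this is summable too. The martingale formed by centering $\gamma_nU_d\mathbf 1_{E_d}$ has variance at most $C\sum_{n\ge n_0}\gamma_n^2q_n$, which tends to zero. Hence, for large $n_0$, with probability at least $1/2$ these error terms and martingales together contribute at most $0.1$ over every interval of epochs. For $d\notin S$ we may discard $-J_d\le0$.

For $d\in S$ the remaining drift is
$$\gamma_n\big(\mathbb E[U_d\mathbf 1_{E_d}]-\lambda\varphi(\mu_d)\big)\ge c\gamma_n\varphi(\mu_d-0.9),$$
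as is seen by integrating over $\tilde z_d^k\in(0.9,1)$. It is positive, and by (8) it exceeds $\ell_{n+1}-\ell_n$ when $\mu_d\le\ell_n+0.8$. For $d\notin S$ the drift $-\gamma_n\lambda\varphi(\mu_d)$ is negative, and it is below $-(\ell_{n+1}-\ell_n)$ when $\mu_d\ge-\ell_n+0.1$.

For each gate, measure from the last epoch at which it satisfied its inequality in (9). It can have lost at most $0.1+o(1)$ relative to the curve since then. Therefore (10) holds forever. ∎

### 3.2 Constant learning rates

Let $\gamma_n=\gamma\to0$ and $M=M(\gamma)$. Put $\ell=\tau\sqrt{\frac25\log(1/\gamma)}$, so that $\varphi(\ell+O(1))=\gamma^{1/5+o(1)}$. A gate is *shut* if $\mu_d\le-\ell$.

A *pruned flow* on $[0,T]$ with barrier $a$ consists of pruning times $t_d\in(0,T]\cup\{\infty\}$ and Lipschitz functions $m_d:[0,t_d\wedge T]\to[a,\infty)$. They start at the algorithm's initial point, satisfy $m_d(t_d)=a$ if $t_d$ is finite, and obey almost everywhere
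$$\dot m_d\le F_d^{\mathcal A(t)}(m),\quad\text{with equality where }m_d>a,\qquad \mathcal A(t)=\{j:t_j>t\}.\tag{11}$$
Suppose gates reach $a$ one at a time, each with $F_d<0$. Then (11) forces pruning on arrival. The flow is unique: it is gradient flow with each variable deleted when it hits $a$. The inequality in (11) only accommodates degenerate contacts.

The following rank condition is automatic when $X$ has full column rank.

**(R)** At every time $t$ of every pruned flow, the columns with $t_d\ge t$ and $m_d(t)\in\{a\}\cup[1-a,\infty)$, together with any five or fewer others, are linearly independent.

**Theorem 3 (Limit of small learning rates).**

*(a) Let $X$ have full column rank and $\limsup\gamma^{1/(2M)}<\pi(1/2)$. For some $\delta>0$, with probability tending to 1, every gate is shut at every epoch $n\ge2\gamma^{-1+\delta}$.*

*(b) Let $\gamma^{1/(2M)}\to\pi(a)$ with $a<1/2$. Start at any point of $(a,\infty)^D$ and assume (R). For all $T,\zeta>0$, with probability tending to 1, there is a pruned flow on $[0,T]$ such that for all $d$ and all $n\le T/\gamma$,*
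$$|\mu_d(n)-m_d(\gamma n)|\le\zeta\ \text{ if }\gamma n\le t_d-\zeta,\qquad \mu_d(n)\le-\ell\ \text{ if }\gamma n\ge t_d+\zeta.$$

**Remark 2.** In (b) we have $M\to\infty$, so the sample moments are consistent. The barrier nevertheless remains in the limit.

Both parts use one estimate. If $\limsup\gamma^{1/(2M)}\le\pi(a)$, then $M=O(\log(1/\gamma))$. Moreover, for every $\varepsilon>0$ there is $\delta>0$ such that, for small $\gamma$ and $\mu\in(-\infty,B]^D$,
$$\mathbb P(\gamma J_d\ge2\ell)\ge\gamma^{1-2\delta}\quad\text{if }-\ell-1\le\mu_d\le a-\varepsilon/2.\tag{12}$$
To see this, choose a constant $a'<a-\varepsilon$ with $\pi(a')^M\ge\gamma^{1/20}$. For $\mu_d\ge a'$, Theorem 1(b) gives the lower bound $\pi(a-\varepsilon/2)^M\gamma^{1/2+o(1)}\ge\gamma^{1-c}$. For $\mu_d<a'$ it gives $\gamma^{1/20+2/5+1/2+o(1)}$. We put $n_*=\lceil\gamma^{-1+\delta}\rceil$.

*Proof of Theorem 3(a).* Apply (12) with some $a>1/2$, $\varepsilon=a-1/2$ and $B=a$. By (5) and (7), $\mathbb E[1\wedge\gamma|H_d|]\le\gamma^{1-o(1)}$ in every state. The total rise in the first $n_*$ epochs thus tends to zero in probability. Since $n_*\gamma^{1-2\delta}\to\infty$, all gates are then below $-\ell-1/2$ with probability tending to 1.

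From there, follow gate $d$ until its further sum of $\gamma|H_d|$ exceeds $1/2$. Until then it is shut, and (5) and (7) give $\mathbb E[1\wedge\gamma|H_d|]\le\gamma^{0.9-o(1)}\varphi(\mu_d)^2$. Because the total rise is at most $1/2$, the penalty steps $\gamma\lambda\varphi(\mu_d)$ taken from any unit interval sum to at most 2. The probability of ever stopping is therefore at most
$$\gamma^{-0.1-o(1)}\sum_{k\ge0}\varphi(\ell+k)=\gamma^{0.1-o(1)}.\qquad∎$$

We turn to (b), where $M\asymp\log(1/\gamma)$. Between pruning times a pruned flow lowers the minimized risk at rate $\|\dot m\|^2$, and that risk lies in $[0,\|y\|^2+\lambda D]$. We can thus choose $B$ so that all pruned flows stay below $B-1$ up to time $T$.

Fix a small $\varepsilon>0$. Call a gate *safe* if $\mu_d\ge a+\varepsilon$. Call a state *admissible* if all $\mu_d\le B$ and the columns with
$$\mu_d\in(-\ell,a+\varepsilon)\cup[1-a-\varepsilon,\infty),$$
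together with any five or fewer others, are linearly independent. The next two lemmas hold uniformly over admissible states. The first replaces (7) when $X$ lacks full column rank.

**Lemma 4.** *There is an event $\mathcal W$, determined by the $z^i$, with $\mathbb E[1\wedge\gamma(1+\|\theta\|^2);\mathcal W]=o(\gamma)$. Outside $\mathcal W$, we have $|\theta_d|\le M$ for safe $d$ and $|\theta_d|\le M^2Y_d$ for all $d$.*

*Proof.* Let $\mathcal W$ be the event that six shut gates have $Y_d>0$, or that some safe gate has $|\theta_d|>M$. Outside $\mathcal W$, the unsafe gates with $Y_d>0$ have linearly independent columns. Then (6) gives $|\theta_d|z_d^i\le CM$, which proves the second assertion. The first alternative in $\mathcal W$ has probability at most $\gamma^{6/5-o(1)}$. We treat the second by a sample compression argument in the manner of Littlestone and Warmuth.

*Size of $\theta$.* Let $A$ stack the matrices $X\,\mathrm{diag}(z^i)$. The product of its nonzero singular values is at least the absolute value of any minor of order $\mathrm{rank}(A)$. Each singular value is at most $\sqrt{MD}$. Thus $\|\theta\|\le M^C/|\Delta|$ for some nonzero minor $\Delta$, unless $\theta=0$.

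A minor involves at most $D$ samples. After fixing which of their entries are 0 or 1, it is one of finitely many polynomials, each affine in every remaining entry. The inequality
$$\int_0^1|p+qu|^{-s}du\le C_s\max(|p|,|q|)^{-s}$$
and induction on the number of variables give $\mathbb E[|\Delta|^{-s};\Delta\ne0]\le C_s$ for $s<1$.

*Compression.* Suppose $d$ is safe and $|\theta_d|>M$. By (6), $v^0=\theta/\theta_d$ satisfies $\|Av^0\|_\infty\le\|y\|/\sqrt M$. Delete column $d$ from $A$, and choose a set $\mathcal I$ of rows forming a basis of maximal volume for the resulting row space. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$.

Let $v$ be the minimum-norm vector with $v_d=1$ and $(Av)_{\mathcal I}=0$. Applying the preceding fact to $v-v^0$ gives $\|Av\|_\infty\le D\|Av^0\|_\infty$. Hence
$$\|X(v\odot z^i)\|\le\vartheta:=C/\sqrt M\quad\text{for all }i.\tag{13}$$
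Given $d$ and $\mathcal I$, the vector $v$ depends on at most $D$ samples.

*One further sample.* For fixed $v$ with $v_d=1$, an independent sample satisfies (13) with probability at most $\pi(a+\varepsilon)+o(1)$. There are two cases.

- Some $j$ with $\mu_j\in[a+\varepsilon,1-a-\varepsilon)$ has $|v_j|\ge\sqrt\vartheta$. Given the other gates, $z_j$ is confined to an interval of length $2\sqrt\vartheta$. Both of its atoms have mass at most $\pi(a+\varepsilon)$.
- There is no such $j$. With probability $1-o(1)$ all shut gates vanish. Admissibility then forces $z_d\le C\sqrt\vartheta$, and $d$ is safe.

Now sum over the at most $M^C$ choices of $(\Delta,d,\mathcal I)$, conditioning on the samples they involve. The second alternative contributes at most
$$M^C\gamma^{s/2}\big(\pi(a+\varepsilon)+o(1)\big)^{M-2D}\le\gamma^{s/2+1/2+c},$$
with $c>0$ independent of $s$. Take $s$ close to 1. ∎

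**Lemma 5.** *Let $Z=\sum_d|H_d|+\sum_{d\text{ safe}}J_d$.*

*(a) We have $\mathbb E[1\wedge\gamma Z]\le\gamma^{1-o(1)}$.*

*(b) Suppose no $\mu_d$ lies in $(-\ell,a-\varepsilon)$, and let $\mathcal A$ be the set of gates that are not shut. There is an event $\mathcal G$ of probability $1-o(1)$ on which $g$ is bounded and $H_d=0$ for shut $d$. Moreover,*
$$\mathbb E[g_d;\mathcal G]=F_d^{\mathcal A}(\mu)+o(1)\quad(d\in\mathcal A),\qquad \mathbb E[1\wedge\gamma Z;\mathcal G^c]=o(\gamma).$$

*Proof.* Since $Z\le C(1+\|\theta\|^2)$, the event $\mathcal W$ contributes $o(\gamma)$. Outside it, $Z\le M^C\Pi$ with $\Pi=\prod_j(1+Y_j)$. Part (a) follows from (5), since $s<1$ is arbitrary.

For (b), let $\mathcal G$ be the event that $Y_d=0$ for all shut gates and that $\hat Q,\hat q$ are within a small constant of their means. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le\gamma^c$. On the coordinates in $\mathcal A$,
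$$X^{\mathsf T}X\odot\mathbb E\hat Q\succeq\mathrm{diag}(\mathrm{Var}\,z_d)\succeq cI.$$
Hence $\theta$ is bounded on $\mathcal G$ and converges in probability to the exact minimizer. Given $\theta$, the mean of $g$ is $-\nabla_\mu\mathsf{Risk}(\theta,\mu)$. The first formula follows by the envelope theorem.

Finally, $\mathbb E[Y_j^s;Y_j>M]\le\gamma^{c}$ for every $j$, with $c$ independent of $s$. This follows from (4) for $j\in\mathcal A$ and from (5) for shut $j$. Splitting according to whether $\max_jY_j\le M$, and using independence, gives $\mathbb E[\Pi^s;\mathcal G^c]\le\gamma^{c-o(1)}$. Take $s>1-c$. ∎

*Proof of Theorem 3(b).* Let $n_d$ be the first epoch with $\mu_d<a-\varepsilon$. Call the $n_*$ epochs starting at $n_d$ the *window* of $d$. Stop the process at the earliest of the following:

- epoch $\lfloor T/\gamma\rfloor$;
- the first inadmissible state;
- the first epoch outside all windows at which a gate lies in $(-\ell,a-\varepsilon)$.

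Sum $\gamma Z$ over the epochs inside windows, and over the other epochs at which $\mathcal G$ fails. By Lemma 5 the truncated terms have total expectation at most $Dn_*\gamma^{1-o(1)}+(T/\gamma)o(\gamma)$. The sum therefore tends to zero in probability.

It follows that, with probability tending to 1, each gate stays below $a-\varepsilon/2$ during its window. By (12) it falls below $-\ell-1$ before the window ends. All its later upward moves belong to the sum just bounded, so it remains shut. In particular, the third stopping rule is not triggered.

The martingale obtained by centering $\gamma g\mathbf 1_{\mathcal G}$ outside the windows has variance $O(\gamma)$, and $\gamma n_*\to0$. Thus, uniformly for $n\le n_d$ up to the stopping time,
$$\mu_d(n)=\mu_d(1)+\gamma\sum_{k<n}F_d^{\{j:\,n_j>k\}}(\mu(k))-V_d(n)+o_{\mathbb P}(1).\tag{14}$$
Here $V_d$ collects the remaining terms $\gamma J_d$. It is nondecreasing and grows only when $d$ is unsafe. In particular, $d$ is unsafe at epoch $n_d-1$.

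For each $\varepsilon$, these properties hold with probability tending to 1, with $\gamma n_*$ and all errors at most $\varepsilon$. Consider any sequence of such paths with $\varepsilon,\gamma\to0$. Before $n_d$, the term $V_d$ grows only in the strip $[a-\varepsilon,a+\varepsilon)$. By (14), the paths are therefore uniformly Lipschitz in $\gamma n$, up to an additive $O(\varepsilon)$.

Along a subsequence the paths, the times $\gamma n_d$ and the rescaled stopping time all converge. By dominated convergence in (14), the limit is a pruned flow. If the paths ended in inadmissible states, this flow would violate (R) or the choice of $B$. So for all small $\varepsilon$ and $\gamma$, every such path runs to time $T$ and is within the stated tolerance of a pruned flow. ∎

The next lemma helps to verify (R) when $D>N$.

**Lemma 6.** *For Lebesgue-almost every initial point in $(a,\infty)^D$, gates reach the barrier one at a time, each with $F_d<0$.*

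*Proof.* Use induction on the number of gates. On the face $\{m_d=a\}$, consider the points at which a second coordinate equals $a$, or from which the claim fails for the remaining gates. They form a null set. The backward flow is a smooth map from an open subset of (time) $\times$ (face) into $\mathbb R^D$, so the initial points leading to this set are null. Points of the face with $F_d=0$ give critical points of the same map. Their images are null by Sard's theorem. ∎

### 3.3 Support recovery

We now let $N\to\infty$, with $K<D$ depending on $N$. Constants no longer depend on the data.

**Theorem 7 (Support recovery above the threshold).** *There is $\lambda_0=\lambda_0(\tau)>0$ with the following property. Fix $a<1/2$, $\sigma>0$, $0<\eta\le1$ and $0<\lambda<\lambda_0\eta^2$. Let $X$ be a Gaussian design with independent entries and standardized columns. Suppose that $\eta\le|\beta_d^*|\le1/\eta$ on $S$ and that $K^3\log D/N\to0$.*

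*With probability tending to 1 over the data, the following holds. Start Algorithm 1 at $(\frac12,\dots,\frac12)$ if $D\le N$, and at almost any point of $[\frac12,\frac12+(N+D)^{-2}]^D$ if $D>N$. If $\gamma^{1/(2M)}\to\pi(a)$, then the output after $\lfloor T/\gamma\rfloor$ epochs satisfies*
$$\lim_{T\to\infty}\liminf_{\gamma\to0}\mathbb P\big(\mathrm{supp}(\hat\beta)=S\big)=1.$$

**Remark 3.** The growth condition is the one in [4, Remark 2]. The assumption $D/N\to0$ made there is not needed, and the output does not have to be truncated to $K$ entries.

*Proof.* We first record a property of the gates and a property of the design. We then follow an arbitrary pruned flow through three stages.

*The gates.* Let $\rho=w/(1+w)=(\mathbb Ez)^2/\mathbb Ez^2$ and $A_k=\mathbb E[z^k;0<z<1]$. The derivatives of $\mathbb Ez$ and $\mathbb Ez^2$ are $A_0$ and $2A_1$, so
$$\rho'=\frac{2\,\mathbb Ez}{(\mathbb Ez^2)^2}\Big[A_0A_2-A_1^2+\mathbb P(z=1)(A_0-A_1)\Big]>0.$$
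For $\mu\ge1/2$ we have $A_0-A_1\ge\varphi(\mu)/2$, and hence $\rho'\ge c\varphi$. As $\mu\to-\infty$ we have $A_k\sim k!\,\varphi(\mu)(\tau^2/|\mu|)^{k+1}$ and the atom at 1 is negligible, so $\rho'/\varphi\to1/2$. Therefore $\lambda_0:=\inf\rho'/\varphi$ is positive. Also $w'>0$.

*The design.* Put $\nu=\sqrt{\log(ND)/N}$ and $\kappa=N/(N+D)$. The growth condition implies $K^{3/2}\nu\to0$. For $\bar w\in[w(a),w(1/2)]$, let $\Gamma=(I+\bar wXX^{\mathsf T})^{-1}$ and $G=X^{\mathsf T}\Gamma X$. With probability tending to 1, uniformly in $\bar w$ and $i\ne j$,
$$c\kappa\le G_{jj}\le C\kappa,\qquad |G_{ij}|\le C\kappa\nu,\qquad|x_j^{\mathsf T}\Gamma\epsilon|\le C\kappa\nu.\tag{15}$$

Indeed, the singular values of a standard Gaussian matrix lie within $\sqrt{N\wedge D}+u$ of $\sqrt{\max(N,D)}$, except with probability $2e^{-u^2/2}$ [10, Corollary 5.35]. With concentration of the column norms, this places all eigenvalues of $\Gamma$ in $[c\kappa,C\kappa]$. The same holds for $\Gamma^{(j)}$, defined without $x_j$. By the Sherman–Morrison formula, $|x_j^{\mathsf T}\Gamma v|\le|x_j^{\mathsf T}\Gamma^{(j)}v|$. Now use $\mathbb P(|x_j^{\mathsf T}v|>u\|v\|)\le2e^{-Nu^2/2}$ for $v$ independent of $x_j$, with a union bound over indices and a $1/N$-net of values of $\bar w$. The estimate $\|\partial_{\bar w}\Gamma\|\le C\kappa$ extends the result from the net.

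The bounds (15) also hold for $\bar w=0$, with $\kappa$ replaced by 1. In particular $\|y\|^2\le CK$, and by (2) every pruned flow satisfies
$$\sum_{d\in\mathcal A(t)}b_d^2\le CK.\tag{16}$$

Suppose the weights of the gates are $\bar w+\omega_d$, with $\omega_d\ge0$ and $\sum_d1\wedge\omega_d\le CK$. A pruned gate has weight zero. Then $b=G(\beta^*-\omega\odot b)+X^{\mathsf T}\Gamma\epsilon$. We claim that
$$R:=\max_d\big|(1+G_{dd}\omega_d)b_d-G_{dd}\beta_d^*\big|\le C\kappa K\nu.\tag{17}$$
The definition of $R$ gives $|\omega_jb_j|\le|\beta_j^*|+C\kappa^{-1}(1\wedge\omega_j)R$. By (15), $R\le C\kappa\nu(K+\kappa^{-1}KR)$. Since $K\nu\to0$, this proves (17).

*Descent to the barrier.* Let $\Lambda(u)=\int_a^udv/(\lambda\varphi(v))$ and $T_0=\Lambda(1/2)$. Define $u_d(t)=\Lambda(m_d(t))-(T_0-t)$, the delay of gate $d$ relative to a gate driven by the penalty alone. By (1) and (11),
$$\dot u_d\le\frac{w'(m_d)}{\lambda\varphi(m_d)}\,b_d^2,$$
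with equality above the barrier. The fraction lies in $[c,C]$ while $u_d\le1$. Initially $0\le u_d\le C\kappa^2/N^2$, so no gate reaches $a$ before $T_0$.

For $t<T_0$, take $\bar w=w(\Lambda^{-1}(T_0-t))$. Then $\omega_d\ge0$, and $\omega_d\le Cu_d$ while $u_d\le1$. Integrating (16) gives $\sum_d1\wedge\omega_d\le CK$. By (17), $|b_j|\le C\kappa K\nu$ outside $S$, and $|b_d|\ge c\kappa$ on $S$ while $u_d\le1$. With $T_1=\kappa^2\sqrt K\nu$, we conclude that
$$u_j(T_0)\le C\kappa^2K^2\nu^2=o(T_1)\quad(j\notin S),\qquad u_d(T_0)\ge c\kappa^2>T_1\quad(d\in S).$$

*Pruning.* No gate in $S$ can reach the barrier by time $T_0+T_1$. A gate $j\notin S$ that survives until then has $u_j\ge T_1$, and so $\int_{T_0}^{T_0+T_1}b_j^2\,dt\ge cT_1$. By (16), at most $CK$ such gates survive. Each has $u_j\le CKT_1=o(1)$.

*Selection.* From time $T_0+T_1$ onwards, (17) applies with $\bar w=0$. It gives $(1+w(m_d))b_d=\beta_d^*+o(1)$ for all surviving gates. For $j\notin S$, it follows that $\Lambda(m_j)$ decreases at rate at least $1/2$, so $j$ is pruned before $T_0+1$. For $d\in S$,
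$$\dot m_d=\rho'(m_d)\big(\beta_d^*+o(1)\big)^2-\lambda\varphi(m_d)\ge c\,\varphi(m_d).$$
Thus $m_d(t)\to\infty$, uniformly over pruned flows.

It remains to check (R). If $D\le N$, then $X$ has full column rank almost surely. If $D>N$, gates outside $S$ never reach $1-a$, because their delays are $o(1)$. By Lemma 6, at most one gate is at the barrier at any time. So (R) involves at most $K+6\le N$ columns, and these are almost surely independent.

Theorem 3(b) now applies. For large $T$, all gates outside $S$ are shut at the last epoch. By the proof of Lemma 5, $\theta_S$ approaches the exact minimizer, whose entries are bounded away from zero by (17). Finally, the probability that a gate in $S$ vanishes tends to zero as $T\to\infty$. ∎

**Corollary 8 (Sharp Monte Carlo threshold).** *In the model of Theorem 7, let $D\le N$ and $M/\log(1/\gamma)\to k\in[0,\infty)$. Put*
$$k_*=\frac1{2\log\big(1/\Phi(-1/(2\tau))\big)}.$$
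*In the limit of that theorem, the output is zero if $k<k_*$ and has support exactly $S$ if $k>k_*$.*

*Proof.* We have $\gamma^{1/(2M)}\to e^{-1/(2k)}$, read as 0 when $k=0$. Apply Theorem 3(a) if this limit is below $\pi(1/2)$, and Theorem 7 if it is above. ∎

## 4 Implications for simulation studies

The experiments of [4] use $\tau=1/2$, for which $k_*\approx0.2716$. The table evaluates our formulas at three of their sample sizes. It reports no new experiments, and the last two columns are leading-order values.

| $M$ | Critical exponent | Collapse scale $\gamma=\pi(1/2)^{2M}$ | $\mathbb P(z_d=0)$ at the barrier, $\gamma=10^{-3}$ |
|---|---|---|---|
| 4 | $8/9$ | $4\times10^{-7}$ | 0.42 |
| 8 | $16/17$ | $2\times10^{-13}$ | 0.65 |
| 20 | $40/41$ | $10^{-32}$ | 0.84 |

At these sizes, collapse under a constant rate requires very small steps, which is consistent with the good performance reported in [4]. The barrier, however, lies at ordinary gate probabilities. Computing the moments exactly, by one-dimensional Gaussian integrals, keeps the update bounded on compact sets and removes the barrier.

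Our theorems concern the plain gradient step of Algorithm 1, and do not cover the Adam variant used in the experiments of [4]. The collapse statements are proved only for full column rank. Theorem 7 takes $\gamma\to0$ with the data fixed, and we do not claim that its dependence on $K$ is optimal.
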